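# A Short Proof of Optimality for Q-learning on a Pruned MDP with Sensing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that pays for each observation must decide how long to act without one. For finite discounted problems with perfect sensing and bounded open-loop sequences, Hansen, Barto, and Zilberstein gave a rule for pruning these sequences and a theorem that Q-learning with the rule converges to an optimal value function. We give a shorter proof. It examines the state with the largest error and shows that this error is at most the discount factor times itself, so no induction on sequences is needed. Besides the usual conditions on learning rates and exploration, we assume that backups are eventually those of the pruned MDP. The original proof starts from a stronger form of this premise, and we show that the theorem is false without it.

## 1 Introduction

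When sensing is costly, a reinforcement learning agent may do best by taking several actions between observations. It must then choose among exponentially many action sequences. Hansen, Barto, and Zilberstein (1996), whom we call HBZ, proposed abandoning the extensions of a sequence whenever that sequence, followed by a free observation, appears no better than the current policy. Their main theorem says that Q-learning still finds an optimal policy.

The dynamic programming treatment of this problem goes back to Hansen (1994). HBZ report a related pruning theorem in Hansen (1997), which we know only through their account. More recently, Kapoor and Nair (2025) used the values attainable with free sensing to certify that a truncated problem with a known model has been solved deeply enough. The only earlier proof of the learning theorem that we know is that of HBZ.

That proof splits an action sequence at the point of pruning. By induction on length, it shows that no sequence improves on the *learned* values, and uniqueness of the solution to Bellman's equation then identifies them as optimal. In this paper we apply the same splitting to the *optimal* values, which no sequence can improve by definition. The induction disappears, and a single subtraction finishes the argument. The ingredients are familiar. Following an optimal path to the edge of the explored region is the device behind the admissibility of A\* (Hart, Nilsson, & Raphael, 1968), and HBZ themselves note the analogy with heuristic search. That a free observation cannot hurt is also standard (e.g., Rossi & Shell, 2022, Lemmas 1 and 2).

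One premise needs to be made explicit. HBZ treat Q-learning with pruning as Q-learning on one fixed pruned MDP. We assume less, namely that backups eventually maximize over the actions that continue to be tried. This covers their setting, and it also covers ordinary ε-greedy Q-learning with a pruned set that never settles. We do not prove the statement with this premise deleted, because that statement is false (Section 4).

## 2 Q-learning over memory states

We use the model of HBZ. A Markov decision process (MDP) has finitely many *observable states* $x,y,\dots$, finitely many *control actions*, and a discount factor $\gamma\in[0,1)$. A control action reveals nothing. The *sensing action* $o$ reveals the state exactly and leaves it unchanged.

Fix a length bound $L\ge1$. A *plan* is a sequence $w$ of control actions with $1\le |w|\le L$. Let $p(x,w,y)$ be the probability that $w$ takes the system from $x$ to $y$. A controller that observed $x$ and has since executed $w$ is in the *memory state* $xw$. From there, a control action $a$ leads to $xwa$, and sensing leads to $y$ with probability $p(x,w,y)$. The expected reward of an action $b$ is

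$$r(xw,b)=\sum_y p(x,w,y)\,r(y,b).$$

Only control actions are available at observable states, and only sensing is available at depth $L$. As in HBZ's formula for the value of information, sensing takes no time. Thus action $b$ has discount $\gamma_b=\gamma$ if it is a control action, and $\gamma_o=1$.

The learner's environment is the resulting finite MDP on observable and memory states. We write $Q$ and $V$ for its optimal value functions. For a plan $w=a_1..a_k$ and a function $U$ on observable states, put

$$g(xw)=\sum_{i=0}^{k-1}\gamma^i r(xa_1..a_i,\,a_{i+1}),\qquad c(xw)=\gamma^k r(xw,o),\qquad h_U(xw)=\gamma^k\sum_y p(x,w,y)\,U(y).$$

These are the discounted rewards for executing the plan, for sensing afterward, and for continuing with values $U$. Between observations, a deterministic policy simply executes a plan, so Bellman's equation reads

$$V(x)=\max_w\,[\,g+c+h_V\,](xw).\tag{1}$$

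Q-learning keeps a lookup table $\hat Q_t$ with arbitrary initial entries. After taking $b$ in state $s$, receiving $r_t$, and reaching $s'$, it sets

$$\hat Q_{t+1}(s,b)=(1-\alpha_t)\,\hat Q_t(s,b)+\alpha_t\,[\,r_t+\gamma_b\hat V_t(s')\,].$$

Here $\hat V_t(s)$ is the maximum of $\hat Q_t(s,\cdot)$, either over all actions or over a nonempty subset such as the unpruned ones. The action, these subsets, and the rate $\alpha_t\in[0,1]$ are chosen before the outcome is seen.

## 3 Pruning the search

Let $\hat r_t(s,b)$ be the sample mean of the rewards received for $(s,b)$. Define $\hat g_t$ by using $\hat r_t$ in the formula for $g$, and put

$$\hat h_t(xw)=\gamma^{|w|}\bigl(\hat Q_t(xw,o)-\hat r_t(xw,o)\bigr).$$

The proof uses only the limits of these estimates, so other estimators with the same limits would serve.

**Pruning rule (HBZ):** *The rule fires at $xw$ at time $t$ if $\hat g_t(xw)+\hat h_t(xw)\le\hat V_t(x)$. The controller may then sense at $xw$ instead of exploring below it.*

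On a given run, call a state or state-action pair *live* if it occurs infinitely often. The live pairs form the *pruned MDP*. A memory state is entered only from its parent, so the whole path to a live memory state is live. The conditions for convergence are as follows.

- **(A) Learning rates.** Rewards are bounded. Over the trials of each live pair, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.
- **(B) Exploration.** Every observable state is live. Every action at a live state is live, except that control actions may be given up at a memory state where the rule fires infinitely often.
- **(C) Backups.** At each live state $s$, for all large $t$, $\hat V_t(s)$ equals the maximum of $\hat Q_t(s,b)$ over the live pairs $(s,b)$.

Conditions (A) and (B) are those of Watkins and Dayan (1992), with exploration relaxed by the pruning rule. Condition (C) says that the learner ends up working on the pruned MDP. We use HBZ's notion of optimality, in the following form.

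**Definition:** *A table of values on the pruned MDP is optimal if every controller that is greedy for it earns $V(x)$ from each observable state $x$, and the table agrees with $Q$ on every pair that such a controller visits.*

**Theorem:** *In the model of Section 2, with probability one, if a run satisfies (A)–(C), then $\hat Q_t$ converges on the pruned MDP and its limit is optimal.*

The proof is in the appendix. Conditions (B) and (C) hold in two natural settings.

The first is the setting of HBZ's proof. The pruned set is eventually fixed, pruned actions are omitted from the maxima, and all remaining pairs continue to be tried. Both conditions are then immediate.

The second is ordinary Q-learning, with maxima over all actions and with the rule restricting only exploratory moves. Suppose that every observable state is visited infinitely often, and fix $0<\varepsilon<1$. With probability $1-\varepsilon$ the controller acts greedily, breaking ties in a fixed order, even if this enters a pruned branch. Otherwise it senses if the rule fires, and picks an action uniformly if it does not.

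By the conditional Borel–Cantelli lemma, an action whose probability is bounded away from zero at infinitely many visits to $s$ is almost surely live. This gives (B). It also shows that the greedy action is live at all late visits to $s$. Since the entries at $s$ change only during visits, (C) follows. Here the pruned set need not stabilize.

## 4 Example

This section, which the proof does not use, shows that (C) cannot be deleted. Take one observable state $x$, one control action $a$ with reward $0$, a sensing reward of $-15$, $\gamma=1/2$, and $L=4$. Repeating the plan $a^k$ earns $-15/(2^k-1)$. Hence

$$V(x)=-1,\qquad Q(xa^k,a)=-2^k,\qquad Q(xa^k,o)=-16.$$

Rewards are deterministic, and we start with $\hat r=r$. The rule fires at $xa^k$ when $2^{-k}(\hat Q_t(xa^k,o)+15)\le\hat V_t(x)$. Both learners below sense whenever it fires, and both satisfy (A) and (B).

*Maximizing over all actions.* Start the control entries at $0$ and the sensing entries at $-15$. The rule fires at $xa$, the controller alternates $a$ and $o$, and no entry ever changes. The limit has $\hat Q(x,a)=0$ instead of $-1$.

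*Maximizing over the currently unpruned actions.* Write

$$(q_0,q_1,z)=\bigl(\hat Q(x,a),\ \hat Q(xa,a),\ \hat Q(xaa,o)\bigr),$$

and start all other entries at their optimal values. Replacing $q_1$, $z$, and $q_0$ in turn by their update targets produces the cycle

$$\begin{aligned}(-1,-2,-20)&\to(-1,-10,-20)\to(-1,-10,-16)\to(-5,-10,-16)\\&\to(-5,-2,-16)\to(-5,-2,-20)\to(-1,-2,-20).\end{aligned}$$

The rule fires at $xaa$ in the first two triples only, and never at $xa$ or $xaaa$. At the third triple every other entry is reachable and already equals its target, so we replace those entries there as well.

To meet (A), carry out the $n$th replacement in many small steps. Give rate zero to the other pairs passed on the way, as Watkins and Dayan allow. The target is constant during a replacement. We can therefore make the rates sum to at least $1$, make their squares sum to at most $2^{-n}$, and bring the entry within $2^{-n}/10$ of its target. For fixed outcomes of the rule, targets are nonexpansive in the maximum norm. The accumulated error is thus at most $1/10$, too small to change any outcome used above. Every pair is tried infinitely often, yet $\hat Q_t(x,a)$ oscillates between about $-1$ and $-5$.

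## 5 Conclusion

Under (A)–(C), the pruning theorem for finite discounted problems with perfect sensing and a length bound reduces to one inequality, $\delta\le\gamma\delta$, for the largest error $\delta$. The example shows that the treatment of pruned entries in backups matters. It would be interesting to find learning rates and exploration schedules that guarantee convergence when the controller always obeys the rule and the pruned set keeps changing.

## Appendix

Like HBZ, we start from the convergence of Q-learning on the pruned MDP.

**Standard fact:** *With probability one, on a run satisfying (A)–(C), $\hat r_t\to r$ on the live pairs, and $\hat Q_t,\hat V_t$ converge on the pruned MDP to its optimal values $\hat Q,\hat V$.*

This is the Watkins–Dayan theorem for the pruned MDP, and it says nothing about whether that MDP contains a good policy. We verify it at the end, since the pruned MDP depends on the run and sensing is undiscounted.

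**Proof of theorem:** The pruned MDP offers fewer choices, so $\hat Q\le Q$ and $\hat V\le V$. Sensing is live at every live memory state. Hence

$$\hat V(x)=\max_{xw\text{ live}}\,[\,g+c+h_{\hat V}\,](xw),\tag{2}$$

and $\hat g_t\to g$ and $\hat h_t\to h_{\hat V}$ at live memory states.

Choose an observable state $x$ with the largest error $\delta=V(x)-\hat V(x)\ge0$. Let $w$ attain the maximum in (1), and let $u$ be the longest prefix of $w$ such that $xu$ is live. By (B), $u$ is not empty. Put $e=g(xu)+c(xu)$ if $u=w$, and $e=g(xu)$ otherwise. We claim that

$$V(x)\le e+h_V(xu)\qquad\text{and}\qquad\hat V(x)\ge e+h_{\hat V}(xu).\tag{3}$$

If $u=w$, these follow from (1) and (2). Otherwise $w=uv$ for some plan $v$. Conditioning on the state reached by $u$, and applying (1) to $v$, gives the first inequality:

$$V(x)=g(xu)+\gamma^{|u|}\sum_y p(x,u,y)\,[\,g+c+h_V\,](yv)\;\le\; g(xu)+h_V(xu).$$

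The first action of $v$ was given up at $xu$, so by (B) the rule fires there infinitely often. Taking the limit in the rule gives the second inequality.

Subtracting the inequalities in (3), we obtain

$$\delta\;\le\;\gamma^{|u|}\sum_y p(x,u,y)\,\bigl[V(y)-\hat V(y)\bigr]\;\le\;\gamma\delta .$$

Thus $\delta=0$, and $\hat V=V$ at every observable state.

A greedy controller is optimal for the pruned MDP, so from any observable state $x$ it earns $\hat V(x)=V(x)$. Suppose it takes action $b$ at a state $s$ of depth $k\ge0$ in the tree rooted at $x$. With $g(x)=0$,

$$V(x)=g(s)+\gamma^k\hat Q(s,b)\le g(s)+\gamma^kQ(s,b)\le V(x),$$

so $\hat Q(s,b)=Q(s,b)$. (If $\gamma=0$, this last equality follows directly from Bellman's equation at $(s,b)$.) $\square$

The proof shows why inaccurate estimates cannot hide every optimal plan. The test that cuts off such a plan grants a free observation, so it can undervalue the plan only through errors at later states. Those errors are discounted, and they cannot account for the largest one.

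**Verification of the standard fact:** The argument is routine stochastic approximation (cf. Tsitsiklis, 1994). Let $R$ bound the rewards, and let $K\ge2R/(1-\gamma)$ bound the initial entries. Updates preserve the bound $K$ on control entries and $K+R$ on sensing entries, so the table stays bounded.

Fix a pair $(s,b)$, and set $\alpha_t=0$ when it is not tried. Let $Y_t$ be its update target. Writing $P$ for the transition probabilities of the MDP with memory states, the conditional mean of $Y_t$ is

$$m_t=r(s,b)+\gamma_b\sum_{s'}P(s,b,s')\,\hat V_t(s').$$

A square-integrable martingale converges almost surely on the event that its conditional variances have a finite sum (Williams, 1991, §12.13). So by (A), the tails $\eta_t=\sum_{i\ge t}\alpha_i(Y_i-m_i)$ exist and tend to zero. The sequence $Z_t=\hat Q_t(s,b)+\eta_t$ satisfies

$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_t(m_t+\eta_t).$$

For a live pair $\sum\alpha_t=\infty$, and therefore

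$$\liminf m_t\le\liminf\hat Q_t(s,b)\le\limsup\hat Q_t(s,b)\le\limsup m_t.\tag{4}$$

The same argument, with target $r_t$ and rate $1/n$ at the $n$th trial, gives $\hat r_t(s,b)\to r(s,b)$.

Let $D$ be the largest oscillation ($\limsup$ minus $\liminf$) of a live entry. Successors of live pairs are live. By (C), $\hat V_t(s)$ oscillates by no more than the largest oscillation of a live entry at $s$. So by (4), live control entries oscillate by at most $\gamma D$. The same bound then holds for the values of observable states and, by (4) again, for live sensing entries. Hence $D\le\gamma D$, and all live entries converge.

Now (4) becomes Bellman's equation for the pruned MDP. At least one of any two consecutive steps is discounted, so the optimal value function of that MDP is its only solution. $\square$
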